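\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ont}{\mathcal{O}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\conc}[1]{\mathsf{#1}}
\newcommand{\naf}{\mathbf{not}\,}
\newcommand{\bigand}{\mathop{\mbox{\Large$\sqcap$}}}

\title{Expanding Ontologies from Templates:\\ Tight Bounds on the Use of a Reasoner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forssell et al.\ specify ontologies by GBoxes, sets of rules that add axioms whenever other axioms are entailed. For a GBox $G$ with at most $n$ variables per rule and a finite substitution language $\lang$, they compute the resulting expansion with at most $N^2$ entailment checks, where $N=|G|\,|\lang|^n$. We show that this is optimal up to a constant factor, already in $\EL^{++}$, for algorithms that access the ontology only through a reasoner. The algorithms may be randomized, and may combine the ontology with arbitrary axioms and with renamed copies of itself, each copy counting as one check.

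More precisely, the worst-case cost is $\Theta(wN)$ when $w\le N$ models are known to suffice to refute all rule bodies that are not entailed. Deciding one consequence of $N$ ground rules with negation in $s\ge2$ strata costs $\Theta(Ns\log(1+N/s))$. For $\ALC$, the lower bounds extend, without complexity assumptions, to deterministic polynomial-time algorithms that read the ontology and consult the reasoner only about the instantiated templates and the goal axiom.
\end{abstract}

\section{Introduction}

Recurring patterns in a description logic (DL) ontology can be written down once and instantiated automatically. The GBoxes of Forssell, Kindermann, Lupp, Sattler and Thorstensen \cite{gbox} do this with rules called \emph{generators}. A generator fires when an instance of its body is entailed, and adds the corresponding instance of its head. As the framework does not fix a DL, its authors measure the effort of computing the fixpoint, or \emph{expansion}, in entailment checks. A GBox with $N$ instances needs at most $N^2$ of them. They also ask whether reasoning can be made cheaper by not computing the expansion.

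In this paper, we determine how far the quadratic bound can be improved. The bound arises because every new head may invalidate the negative answers obtained so far, so that the remaining bodies are checked again. This repetition looks avoidable, and sometimes it is.

\begin{example}[TBoxes]\label{ex:tbox}
Consider the generator
\[\{?X\isa\conc{Carnivore}\}\to\{?X\isa\exists\conc{eats}.\conc{Animal}\}.\]
Over an $\EL$ TBox, its instance for $\conc{Otter}$ is simulated by two axioms with a fresh role $u$:
\[\top\isa\exists u.\conc{Otter},\qquad
\conc{Otter}\sqcap\exists u.\conc{Carnivore}\isa\exists\conc{eats}.\conc{Animal}.\]
If all instances are treated in this way, the reasoner performs the iteration itself, and each body has to be checked only once.
\end{example}

\begin{example}[Individuals]\label{ex:abox}
Consider $\ont=\{(\conc{Wolf}\sqcup\conc{Dog})(\conc{rex})\}$ and the generators
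\[\{\conc{Wolf}(?x)\}\to\{\conc{Tagged}(?x)\},\qquad
\{\conc{Dog}(?x)\}\to\{\conc{Tagged}(?x)\}.\]
Neither fires for $\conc{rex}$, but it takes two models of $\ont$ to see this. Reading the generators as implications within one model would wrongly yield $\conc{Tagged}(\conc{rex})$.
\end{example}

We call the number of models needed to refute all non-entailed bodies the \emph{spread}. A call to the reasoner is charged one unit for each copy of the ontology that it contains, and all other axioms are free. For algorithms that access the ontology only by such calls, we prove the following worst-case bounds.

\begin{enumerate}
\item If each call checks a body against the ontology and some heads, as in \cite{gbox}, the optimal deterministic algorithm makes $(\frac12\pm o(1))N^2$ calls (Theorem~\ref{thm:plain}).
\item With arbitrary calls and randomization, computing the expansion of an ontology of spread at most $w\le N$ costs $\Theta(wN)$. Without a bound on the spread it costs $\Theta(N^2)$ (Theorems~\ref{thm:upper} and~\ref{thm:main}). A single consequence costs at most $N+1$. In this cost model, the question of \cite{gbox} therefore has a positive answer.
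\item Stratified negation gradually removes that advantage. For ground GBoxes with $2\le s\le N$ strata, a single consequence costs $\Theta(Ns\log(1+N/s))$ (Theorem~\ref{thm:neg}).
\end{enumerate}

The lower bounds hold in $\EL^{++}$ and for $\ALC$ ABoxes, with one individual. For $\ALC$ ontologies, they remain true when the ontology is given as input to a deterministic polynomial-time algorithm whose calls concern only the instantiated templates and the goal axiom (Theorem~\ref{thm:white}). All of them are bounds on the use of the reasoner, not on its running time.

\section{Preliminaries}

We use the standard syntax and semantics of $\EL$ and $\ALC$ \cite{book}. From $\EL^{++}$ \cite{elpp} we need only $\EL$ with $\bot$ and one nominal. An \emph{ontology} is a finite set of axioms. We write $[N]$ for $\{1,\dots,N\}$, and logarithms are binary.

The following notions are from \cite{gbox}. A \emph{template} is an ontology that may contain variables. A \emph{generator} is a rule $B\to H$ between templates, where all variables of $H$ occur in $B$. A \emph{GBox} $G$ is a set of generators, and a \emph{language} $\lang$ is a set of expressions that may be substituted for variables. Here both are finite, and there is no negation until Section~\ref{sec:neg}.

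Substituting in all possible ways gives the \emph{instances} $B_j\to H_j$, $j\in[N]$. If each generator has at most $n$ variables, then $N\le|G|\,|\lang|^n$. For $J\subseteq[N]$, put $H_J=\bigcup_{j\in J}H_j$. The set $J$ is \emph{closed} for $\ont$ if $\ont\cup H_J\models B_j$ implies $j\in J$. Starting from $\emptyset$ and adding indices whose bodies are entailed produces the least closed set $F=F(\ont)$. The \emph{expansion} of $\ont$ is $\ont\cup H_F$. To \emph{compute the expansion} is to output a set $J$ with $\ont\cup H_J\equiv\ont\cup H_F$.

\section{Tests and Their Cost}

We now define what an algorithm may ask. Fix $G$ and $\lang$ and, if the task is to decide a consequence, a goal axiom $\alpha$.

\begin{definition}
A \emph{test of width} $k\ge1$ is a class of $k$-tuples of interpretations. It \emph{succeeds} on $\ont$ if one of its tuples consists of models of $\ont$, and \emph{fails} otherwise. The \emph{cost} of a sequence of tests is the sum of their widths.
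\end{definition}

\begin{example}
An entailment check $\ont\cup\mathcal K\models T$ is a test of width~1, whatever the logic of $\mathcal K$ and $T$. The test consists of the models of $\mathcal K$ that violate $T$, so success means non-entailment. Likewise, a check that involves $k$ renamed or relativized copies of $\ont$ is a test of width $k$.
\end{example}

A check $\ont\cup H_J\models B_j$ is called \emph{plain}. The \emph{profile} of an interpretation records which of the instantiated bodies and heads it satisfies, and whether it satisfies $\alpha$. The profiles of an ontology are those of its models. A \emph{template test} is a test given by a Boolean condition on the profiles of the $k$ interpretations. Plain checks are template tests.

\begin{definition}
A \emph{black-box algorithm} accesses $\ont$ only through arbitrary tests. Its own computation is unrestricted. Unless it is called deterministic, it may be randomized and err with probability at most $1/3$ on each input. A \emph{white-box algorithm} receives $\ont$ as input, is deterministic, runs in time polynomial in the size of $\ont$, and may ask template tests. Both kinds may depend arbitrarily on $G$, $\lang$ and $\alpha$. The \emph{cost} of an algorithm is the worst-case cost of its tests.
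\end{definition}

A \emph{run} is a sequence of tests with their answers. We may assume that an algorithm respects its bounds on every sequence of answers, by stopping it with an arbitrary output when it is about to exceed them.

\begin{definition}
The \emph{spread} of $\ont$ is the least size of a set of models of $\ont\cup H_F$ such that every $B_j$ with $j\notin F$ is violated by one of them.
\end{definition}

The spread is at most $N$. In Example~\ref{ex:abox}, with $\lang=\{\conc{rex}\}$, it is~2.

\section{Results}

We begin with the upper bounds for GBoxes without negation. We then construct hard ontologies, prove the black-box lower bounds, and transfer them to white-box algorithms.

\begin{theorem}\label{thm:upper}
Deterministic black-box algorithms using template tests can
\begin{enumerate}
\item compute the expansion with $N(N+1)/2$ plain checks;
\item compute the expansion at cost $wN$, given that the spread is at most $w\ge1$;
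\item decide whether the expansion entails $\alpha$ at cost $N+1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) When $t$ instances have fired, at most $N-t$ checks find another one or show that none exists.

(2) For each $j$, test for models $\I_1,\dots,\I_w$ such that, for some $J\not\ni j$, all of them satisfy $H_J$ and each $B_i$ with $i\notin J$ is violated by one of them. Such a $J$ is closed, so success implies $j\notin F$. If $j\notin F$, the test succeeds with $J=F$.

(3) Test for models $\I_0,\dots,\I_N$ such that, for some $J$, all of them satisfy $H_J$, $\I_0$ violates $\alpha$, and $\I_j$ violates $B_j$ for each $j\notin J$. By the same argument, this succeeds exactly if $\ont\cup H_F\not\models\alpha$.
\end{proof}

For TBoxes, the tests in (2) can be replaced by ordinary checks, as in Example~\ref{ex:tbox}.

\begin{proposition}\label{prop:tbox}
Suppose that $\ont$ and all instances consist of $\ALC$ concept inclusions. Then the spread is at most~1, and there is an $\ALC$ TBox $\mathcal K$, built from the instances and fresh roles, such that $\ont\cup\mathcal K\models B_j$ if and only if $j\in F$. The same holds with $\EL$ in place of $\ALC$.
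\end{proposition}
\begin{proof}
If $F\ne[N]$, a disjoint union of countermodels gives one model $\I$ of $\ont\cup H_F$ that violates every $B_j$ with $j\notin F$.

For $\ALC$, write $B_j$ as $\top\isa E_j$ and $H_j$ as $\top\isa E'_j$, and let $\mathcal K$ consist of the inclusions $\forall u.E_j\isa E_j'$. For $\EL$, take a fresh role $u_\beta$ for each axiom $\beta=(C_\beta\isa D_\beta)$ in a body, and let $\mathcal K$ consist of
\[\top\isa\exists u_\beta.C_\beta\qquad\text{and}\qquad
E\sqcap\bigand_{\beta\in B_j}\exists u_\beta.D_\beta\isa E'\quad\text{for }(E\isa E')\in H_j.\]
In both cases $\mathcal K\cup B_j\models H_j$. By induction, $\ont\cup\mathcal K\models B_j$ for all $j\in F$.

For the converse, we extend $\I$ to a model of $\mathcal K$. For $\ALC$, interpret $u$ as the total relation. For $\EL$, first add a disjoint point that lies in every concept name and has a loop for every role, so that all $C_\beta$ are nonempty. Then give every element a single $u_\beta$-successor. Choose it in $C_\beta$, and outside $D_\beta$ if $\I$ violates $\beta$.
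\end{proof}

\subsection{Hard ontologies}\label{sec:hard}

Fix an individual $a$. For $\EL$ concepts $C,D$, possibly with $\bot$, we write $C\Rightarrow D$ for either of the equivalent axioms
\[\{a\}\sqcap C\isa D\qquad\text{and}\qquad(\neg C\sqcup D)(a).\]
A set of such axioms can thus be read as an $\EL^{++}$ ontology or as an $\ALC$ ABox.

Let $\lang$ be a nonempty set of concept names, and let $n\ge0$. The \emph{hard GBox} $G$ consists of any number of generators
\[\{\exists p_i.E\Rightarrow\bot\}\to\{\top\Rightarrow\exists h_i.E\},
\qquad E=\exists r_1.?X_1\sqcap\dots\sqcap\exists r_n.?X_n,\]
with distinct role names $p_i,h_i,r_l$. It has exactly $N=|G|\,|\lang|^n$ instances, which we write as
\[B_j=\{C_j\Rightarrow\bot\},\qquad H_j=\{\top\Rightarrow D_j\}.\]
We identify the profile of $\I$ with the pair $(S,V)$, where $S=\{j\mid a^\I\in D_j^\I\}$ indexes the satisfied heads and $V=\{j\mid a^\I\in C_j^\I\}$ the violated bodies. Every pair occurs: attach to $a$ a separate tree for each required $C_j$ and $D_j$. This independence is the only property of $C_j$ and $D_j$ that we use.

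For a set $T$ of indices and an index $j$, the \emph{clause} $[T\to j]$ is the axiom
\[C_j\sqcap\bigand_{i\in T}D_i\Rightarrow\bot.\]
A profile $(S,V)$ violates it exactly if $T\subseteq S$ and $j\in V$.

Let $M=2m\le N$, and divide $[M]$ into $\kappa$ \emph{groups} of equal size. The \emph{base ontology} $\ont_0$ contains $C_j\sqcap C_{j'}\Rightarrow\bot$ for all $j,j'\in[M]$ in different groups. It also contains a counter with fresh names $Z_{i,c}$:
\[\top\Rightarrow Z_{0,0},\quad Z_{i-1,c}\Rightarrow Z_{i,c},\quad
Z_{i-1,c}\sqcap D_i\Rightarrow Z_{i,c+1},\quad Z_{M,m+1}\Rightarrow\bot,\]
for $0\le c<i\le M$. For $M=0$, we put $\ont_0=\emptyset$.

\begin{lemma}\label{lem:profiles}
Let $\ont=\ont_0\cup\Gamma$ for a set $\Gamma$ of clauses. The profiles of $\ont$ are the pairs $(S,V)$ such that $|S\cap[M]|\le m$, $V$ does not meet two groups, and no clause of $\Gamma$ is violated. Moreover, if $|J\cap[M]|\le m$, then
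\begin{enumerate}
\item $\ont\cup H_J\models B_j$ if and only if $\Gamma$ contains some $[T\to j]$ with $T\subseteq J$;
\item $\ont\cup H_{J'}\equiv\ont\cup H_J$ only if $J'=J$.
\end{enumerate}
\end{lemma}
\begin{proof}
The counter forces $a$ into $Z_{i,c}$ whenever $|S\cap[i]|\ge c$, so the conditions are necessary. For sufficiency, take a tree with profile $(S,V)$ and put $a$ into exactly these $Z_{i,c}$.

In (1), a clause as stated gives the entailment. Without one, $(J,\{j\})$ is a profile of $\ont$. In (2), the profile $(J,\emptyset)$ shows $J'\subseteq J$. Then $(J',\emptyset)$ is a profile of $\ont$ too, and shows $J\subseteq J'$.
\end{proof}

\subsection{Plain checks}

For plain checks, even the leading constant of Theorem~\ref{thm:upper}(1) is optimal. Note that an algorithm may assume any set of heads in a check, including heads that never fire.

\begin{theorem}\label{thm:plain}
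A deterministic black-box algorithm that uses only plain checks and computes the expansion under the hard GBox for all $\EL^{++}$ ontologies, or for all $\ALC$ ABoxes, needs $(\frac12-o(1))N^2$ checks.
\end{theorem}
\begin{proof}
Fix $0<\varepsilon<1/4$, let $N$ be large, and put $k=\lceil\varepsilon N\rceil$. We may assume that the algorithm makes at most $N^2$ checks. Write $(J,j)$ for the check $\ont\cup H_J\models B_j$, and take $M=0$.

An adversary maintains a set $\Gamma$ of clauses and a set $P\subseteq[N]$, both initially empty. On a check $(J,j)$ with $|J\setminus P|>\sqrt N$, it adds the \emph{long} clause $[J\to j]$ to $\Gamma$. It then answers according to $\Gamma$, as it does on all other checks. A negative answer, meaning ``not entailed'', to $(J,j)$ is \emph{live} if $P\subseteq J$. An index $x\notin P$ is \emph{free} if no live negative answer concerns $B_x$.

When the number of live negative answers reaches $N-|P|-2k$, at least $2k$ indices are free. The adversary then makes a \emph{step}: it chooses a free $x$, adds $[P\to x]$ to $\Gamma$, and inserts $x$ into $P$. It continues until $|P|=N-4k$.

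All answers remain true as $\Gamma$ grows. This is clear for positive answers. A negative answer to $(J,j)$ has $|J\setminus P|\le\sqrt N$ from the time it is given, so $J$ does not contain the premise of a later long clause. A step does not affect it either, since $x$ is free.

We now choose $x$. At most $N$ negative answers are live, each with $|J\setminus P|\le\sqrt N$. Hence fewer than $k$ indices outside $P$ belong to $J$ for more than $\sqrt N/\varepsilon$ of them. Excluding these leaves at least $k$ free indices. Among those, the adversary chooses one that least increases
\[\Psi=\sum_{[J\to j]\text{ long}}\binom{|J\setminus P|+5}{5}^{-1}.\]
If $|J\setminus P|=\rho\ge1$, inserting an element of $J\setminus P$ into $P$ multiplies the corresponding term by $1+5/\rho$. The increases for all $x\notin P$ therefore sum to at most $5\Psi$, and the step multiplies $\Psi$ by at most $1+5/k$. A new long clause contributes at most $120N^{-5/2}$. Thus, at all times,
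\[\Psi\le N^2\cdot120N^{-5/2}\,(1+5/k)^N\le120N^{-1/2}\exp(5/\varepsilon)<1.\]
So no long clause has its premise inside $P$, and $F(\Gamma)=P$ throughout.

After a step, at most $\sqrt N/\varepsilon<k$ negative answers are live, which is below the next threshold. In particular, between checks there is always a free $x$. The ontologies $\Gamma$ and $\Gamma\cup\{[P\to x]\}$ both agree with all answers. By Lemma~\ref{lem:profiles}(2) they require different outputs, so the algorithm cannot stop before the adversary does. While $|P|=t$, it makes at least $N-t-3k$ checks. Summing over $0\le t<N-4k$ gives at least $(N-4k)^2/2$ checks, and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{Arbitrary tests}

An arbitrary test can search through exponentially many sets of heads at once. As Theorem~\ref{thm:upper}(3) shows, a test of large width can even skip the whole iteration. We therefore place the information needed for the output behind a long random chain of clauses, and show that tests of small width do not reach it.

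Let $m\ge1$. For $\pi=(\pi_1,\dots,\pi_m)\in[M]^m$, with repetitions allowed, and $0\le t\le m$, put
\[P_t=\{\pi_1,\dots,\pi_t\},\qquad
\ont_t=\ont_0\cup\{[P_{i-1}\to\pi_i]\mid1\le i\le t\}.\]
A \emph{payload} for $\pi$ is a set of clauses whose premises all contain $P_m$.

\begin{lemma}\label{lem:chain}
Let $A$ be a deterministic black-box algorithm of cost at most $q\le\kappa m/100$, and choose $\pi$ uniformly at random. With probability at least $1-m\exp(-m/7)$, the algorithm has at most $2^{8q/\kappa}$ different runs on the ontologies $\ont_m\cup\Gamma$, where $\Gamma$ ranges over all payloads for $\pi$.
\end{lemma}
\begin{proof}
Call a test \emph{narrow} if its width is at most $\kappa/8$, and \emph{wide} otherwise. We first assume that $A$ asks only narrow tests.

The \emph{offset} of a test in a run is the total width of the earlier tests. Put $y=\kappa/(\kappa+8)$, so that $y/(1-y)=\kappa/8$. Consider consecutive tests with widths $k_i$ and offsets $c=c_1<c_2<\cdots$. Those with offset at most $u$ have total width at most $u-c+\kappa/8$. Hence
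\begin{align}
\sum_ik_iy^{c_i}
&=\sum_{u\ge c}(1-y)y^u\sum_{i:\,c_i\le u}k_i\notag\\
&\le\sum_{u\ge c}(1-y)y^u\Bigl(u-c+\frac\kappa8\Bigr)=\frac\kappa4\,y^c.\label{eq:tail}
\end{align}

For $t=0,\dots,m$, consider the run of $A$ on $\ont_t$. For each successful test we select a tuple of models of $\ont_t$ in it, in a way that depends only on $\pi_1,\dots,\pi_t$. The selection is arbitrary for $t=0$ and is described below for later times. The entries of the selected tuples, counted with multiplicity, are the \emph{witnesses} at time $t$. A witness has \emph{weight} $y^c$, where $c$ is the offset of its test. A witness with profile $(S,V)$ is \emph{live} if $P_t\subseteq S$. Let $\Phi_t$ be the total weight of the live witnesses. By \eqref{eq:tail}, $\Phi_0\le\kappa/4$.

Fix $\pi_1,\dots,\pi_t$. Say that a witness is \emph{hit} if it violates the next clause $[P_t\to\pi_{t+1}]$, that is, if it is live and $\pi_{t+1}\in V$. Every witness is a model of $\ont_0$, so Lemma~\ref{lem:profiles} gives
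\begin{equation}\label{eq:prob}
\Pr[\pi_{t+1}\in S]\le\frac12,\qquad\Pr[\pi_{t+1}\in V]\le\frac1\kappa.
\end{equation}

Consider the tests that precede the first test with a hit witness, or all tests if no witness is hit. They have the same answers on $\ont_{t+1}$ as on $\ont_t$: failed tests still fail because $\ont_{t+1}\models\ont_t$, and the witnesses of successful tests are still models. We keep these witnesses. Such a witness is live at time $t+1$ only if it was live before and $\pi_{t+1}\in S$.

If some witness is hit, the new run reaches the first test with a hit witness at the same offset $c$. From that test onwards we select witnesses afresh. By \eqref{eq:tail}, their total weight is at most $\kappa y^c/4$, which is $\kappa/4$ times the weight of that hit witness. In either case,
\[\Phi_{t+1}\le\sum_{\text{live witnesses at time }t}
\text{weight}\cdot\Bigl(\mathbf 1[\pi_{t+1}\in S]+\frac\kappa4\,\mathbf 1[\pi_{t+1}\in V]\Bigr).\]
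By \eqref{eq:prob}, the conditional expectation of $\Phi_{t+1}$ is at most $\frac34\Phi_t$. Thus $\mathbb E[\Phi_m]\le\frac\kappa4(\frac34)^m$.

Every witness has weight at least $y^q\ge\exp(-8q/\kappa)$. By Markov's inequality, the probability that some witness is live at time $m$ is at most
\begin{equation}\label{eq:bad}
\frac\kappa4\Bigl(\frac34\Bigr)^m\exp(8q/\kappa).
\end{equation}
If none is live, every witness satisfies every payload $\Gamma$. Failed tests still fail after $\Gamma$ is added. So the run on $\ont_m\cup\Gamma$ equals the run on $\ont_m$, simultaneously for all $\Gamma$.

Now let $A$ be arbitrary. It asks at most $\ell=\lfloor8q/\kappa\rfloor$ wide tests. For $\sigma\in\{0,1\}^\ell$, let $A_\sigma$ simulate $A$, taking the answers to wide tests from $\sigma$ instead of asking them. Each $A_\sigma$ asks only narrow tests and has cost at most $q$. We sum \eqref{eq:bad} over all $\sigma$, using $\kappa\le2m$ and $8q/\kappa\le0.08m$. Except with probability at most
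\[\frac\kappa4\Bigl(\frac34\Bigr)^m\exp\bigl((1+\ln2)\cdot0.08m\bigr)\le m\exp(-m/7),\]
no $A_\sigma$ has a run that depends on the payload. In that case the run of $A$ on $\ont_m\cup\Gamma$ is determined by the answers to its wide tests, which leaves at most $2^\ell$ possibilities.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a hard GBox with $N=|G|\,|\lang|^n$ sufficiently large, and let $1\le w\le N$. Every black-box algorithm that computes the expansion for all $\EL^{++}$ ontologies of spread at most $w$ has cost greater than $wN/4000$. The same holds for $\ALC$ ABoxes. In particular, without a bound on the spread the cost is $\Omega\bigl((|G|\,|\lang|^n)^2\bigr)$.
\end{theorem}
\begin{proof}
Let $\kappa=\min(w,\lfloor N/4\rfloor)\ge w/5$, and let $M=2m$ be the largest multiple of $2\kappa$ that is at most $N/2$. Then $m>N/8$, so $\kappa m/100>wN/4000$. For $\pi\in[M]^m$ and $X\subseteq[N]\setminus[M]$, put
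\[\ont_{\pi,X}=\ont_m\cup\{[P_m\to j]\mid j\in X\}.\]
By Lemma~\ref{lem:profiles}, the least closed set is $F=P_m\cup X$, and it is the only correct output. For each group $W$, the pair
\[\bigl(F,\ (W\cup([N]\setminus[M]))\setminus F\bigr)\]
is a profile of $\ont_{\pi,X}$, since every clause has its conclusion in $F$. Hence the spread is at most $\kappa\le w$.

Choose $\pi$ and $X$ uniformly and independently, and consider a deterministic algorithm of cost at most $\kappa m/100$. For each $\pi$ that satisfies the conclusion of Lemma~\ref{lem:chain}, it has at most $2^m$ outputs, while there are $2^{N-M}\ge2^{2m}$ choices of $X$. It is therefore correct with probability at most $m\exp(-m/7)+2^{-m}<2/3$. By averaging over its random choices, the same bound holds for a randomized algorithm.
\end{proof}

\subsection{GBoxes with negation}\label{sec:neg}

We now consider ground generators $B_j^+,\naf B_j^-\to H_j$, where the negative part may be absent. For these, the notions of \cite[Section~4.2]{gbox} come down to the following.

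A \emph{stratification} with respect to $\ont$ assigns a natural number $v(T)$ to each template, with $v(H_j)\ge v(B_j^+)$ and $v(H_j)>v(B_j^-)$. In addition, if $H$ belongs to a minimal set of heads that together with $\ont$ entails a body $B$, then $v(H)\le v(B)$, strictly so if $B$ is a negative body.

Grouping the generators by increasing $v(H_j)$ gives nonempty \emph{strata} $G_1,\dots,G_s$. Put $\ont^0=\ont$. To obtain $\ont^i$, discard the generators in $G_i$ whose negative body is entailed by $\ont^{i-1}$, and expand $\ont^{i-1}$ with the positive parts of the others. By the last condition on $v$, the heads added from then on do not affect the negative bodies of $G_i$. The \emph{stratified expansion} is $\ont^s$. An algorithm knows $v$, and has to be correct whenever $v$ is a stratification with respect to $\ont$.

\begin{theorem}\label{thm:neg}
Let $2\le s\le N$. For ground GBoxes with at most $N$ generators and at most $s$ strata, the worst-case black-box cost of deciding whether the stratified expansion entails an axiom $\alpha$ is $\Theta(Ns\log(1+N/s))$. The upper bound is deterministic and uses template tests. The lower bound holds for $\EL^{++}$ ontologies and for $\ALC$ ABoxes.
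\end{theorem}
\begin{proof}
\emph{Upper bound.} We identify generators with their indices, and pad with empty strata to have exactly $s$. A \emph{candidate} is a sequence $(U_1,J_1,\dots,U_s,J_s)$ with $U_i\subseteq G_i$ and $J_i\subseteq G_i\setminus U_i$. It is \emph{certified} if, for each $i$,
\begin{align*}
\ont\cup H_{J_1\cup\dots\cup J_{i-1}}&\not\models B_j^-&&\text{for all }j\in G_i\setminus U_i\text{ with a negative body},\\
\ont\cup H_{J_1\cup\dots\cup J_i}&\not\models B_j^+&&\text{for all }j\in G_i\setminus(U_i\cup J_i).
\end{align*}
At most $2N$ models witness these conditions. The \emph{true} candidate, which lists the discarded and the firing generators, is certified. Any other certified candidate has a proper superset of the true set at the first position where they differ. So the true candidate is the only certified one with the lexicographically least vector $(|U_1|,|J_1|,\dots,|U_s|,|J_s|)$.

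There are at most $\prod_i(|G_i|+1)^2\le(1+N/s)^{2s}$ such vectors. A test of width $2N$ tells whether some certified candidate has a vector at most a given one. Binary search thus finds the true vector with $\lceil2s\log(1+N/s)\rceil$ tests. A last test, of width $2N+1$, asks for a certified candidate with this vector and a model of its heads that violates $\alpha$. It fails exactly if $\ont^s\models\alpha$. This includes the case of an inconsistent $\ont$, on which all tests fail.

\emph{Lower bound.} Let $N$ be large. Put $m=\lfloor N/4\rfloor$, $\kappa=M=2m$ and $d=\min(s-1,m)\ge s/5$. Let $b\ge2$ be the largest even number with $d(b-1)\le N/2$. Then $d(b+1)>N/2$, whence $1+N/s\le2b+3\le b^3$ and $b^d\ge d(b-1)>N/6$. Consequently,
\begin{equation}\label{eq:digits}
\frac s{15}\log(1+N/s)\le d\log b\le d(b-1)\le3m.
\end{equation}

We use the notation of Section~\ref{sec:hard}, with distinct concept names as $C_j,D_j$. The indices are the elements of $[M]$, the pairs $(i,e)\in[d]\times[b-1]$, and a symbol $*$. The goal $\alpha$ is the axiom in $B_*$, and the generators are
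\[B_j\to H_j\quad(j\in[M]),\qquad\naf B_{i,e}\to H_{i,e}\quad((i,e)\in[d]\times[b-1]).\]
Let $v$ be 1 on the empty template and on $B_j,H_j$ for $j\in[M]$, and put $v(B_{i,e})=2i$ and $v(H_{i,e})=2i+1$. This gives at most $N$ generators in $d+1\le s$ strata.

Order $\{0,\dots,b-1\}^d$ lexicographically. For a vector $z$ in this set and $0\le i\le d$, put
\[T_i(z)=P_m\cup\{(l,e)\in[i]\times[b-1]\mid e>z_l\}.\]
The payload $\Gamma_x$ consists of the following clauses for all $z\le x$:
\[[T_{i-1}(z)\to(i,e)]\ \text{ for }i\in[d],\ 1\le e\le z_i,
\qquad[T_d(z)\to*]\ \text{ if $z_d$ is odd}.\]
By Lemma~\ref{lem:profiles}, a minimal set of heads that entails a body is indexed by a subset of $[M]$ or by the premise of a clause for that body. Hence $v$ is a stratification with respect to $\ont_m\cup\Gamma_x$.

We have $T_i(z)\subseteq T_i(x)$ exactly if $z_l\ge x_l$ for all $l\le i$. For $z\le x$, this means that $z$ and $x$ agree in their first $i$ digits. It follows by induction that the generators fired in the first $i+1$ strata are those in $T_i(x)$. Indeed, the first stratum fires $P_m$, and by Lemma~\ref{lem:profiles}(1) the heads indexed by $T_{i-1}(x)$ yield $B_{i,e}$ exactly if $e\le x_i$. In the same way, the stratified expansion entails $\alpha$ exactly if $x_d$ is odd. As $b$ is even, the correct answer alternates along the order.

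Choose $\pi$ and $x$ uniformly and independently, and consider a deterministic algorithm of cost at most $q=M(d\log b)/300$. By \eqref{eq:digits}, Lemma~\ref{lem:chain} applies. For all but a fraction $m\exp(-m/7)$ of the $\pi$, there are at most $2^{8q/M}\le b^{d/2}$ runs as $x$ varies.

Since $\Gamma_x$ grows with $x$, each test succeeds on an initial segment of the order. The vectors $x$ that produce a given run therefore form an interval. On an interval of length $\lambda$, a fixed output is correct at most $(\lambda+1)/2$ times. The probability of a correct answer is thus at most
\[\tfrac12+\tfrac12b^{-d/2}+m\exp(-m/7)<\tfrac23.\]
Averaging extends this to randomized algorithms, and \eqref{eq:digits} gives $q=\Omega(Ns\log(1+N/s))$.
\end{proof}

\begin{remark}
All hard ontologies so far have polynomial size in $N$ and the size of $G$, up to equivalence. For $\Gamma_x$, it suffices to keep the clauses for $z=x$ and for $z=(x_1,\dots,x_{l-1},x_l-1,b-1,\dots,b-1)$ with $x_l>0$.
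\end{remark}

\subsection{Algorithms that read the ontology}

The expansions of our hard ontologies can be read off their text. In $\ALC$, however, the choice of a hard ontology can itself be made to depend on a long computation. We use the fact that satisfiability of an $\ALC$ concept with respect to an inclusion $\top\isa T$ is \textsc{ExpTime}-hard under polynomial-time many-one reductions \cite{schild,book}.

\begin{theorem}\label{thm:white}
The lower bounds of Theorems~\ref{thm:main} and~\ref{thm:neg} hold for white-box algorithms on $\ALC$ ontologies. The lower bound of Theorem~\ref{thm:plain} holds for such algorithms if they use only plain checks.
\end{theorem}
\begin{proof}
Fix the GBox, the task, and a cost $q$ below the respective bound. Each of the three proofs supplies a finite family $\Omega$ of $\ALC$ ABoxes such that every deterministic black-box algorithm of the relevant kind and of cost at most $q$ errs on some $\omega\in\Omega$. Write $\omega$ as a single assertion $R_\omega(a)$. The answers to template tests, the correct outputs, the spread and the stratification conditions all depend only on the set of profiles of an ontology.

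Let $\mathcal D$ be the set of pairs $(z,\omega)$ such that the Turing machine with code $z$, on input $z$, halts within $2^{|z|}$ steps with output $\omega$. This set is in \textsc{ExpTime}. So in polynomial time we can compute concepts $E_{z,\omega}$ and $T_{z,\omega}$ such that $E_{z,\omega}$ is satisfiable with respect to $\top\isa T_{z,\omega}$ exactly if $(z,\omega)\in\mathcal D$. We use fresh, disjoint signatures for different $\omega$. With further fresh names $Y_\omega$ and $u$, let $\ont[z]$ consist of
\[Y_\omega\isa T_{z,\omega}\sqcap\bigand_r\forall r.Y_\omega\quad(\omega\in\Omega),\qquad
\Bigl(\bigsqcup_{\omega\in\Omega}\bigl(R_\omega\sqcap\exists u.(Y_\omega\sqcap E_{z,\omega})\bigr)\Bigr)(a),\]
where $r$ ranges over the roles in $E_{z,\omega}$ and $T_{z,\omega}$.

We claim that $\ont[z]$ and $\omega$ have the same profiles if $(z,\omega)\in\mathcal D$. Suppose the disjunct for $\omega'$ holds in a model of $\ont[z]$. Restricting the model to $Y_{\omega'}$ shows $(z,\omega')\in\mathcal D$, so $\omega'=\omega$. Thus $\ont[z]\models\omega$. Conversely, take a model of $\omega$ and make all fresh symbols empty in it. Add a disjoint model of $\top\isa T_{z,\omega}$ with an element in $E_{z,\omega}$, and make that element a $u$-successor of $a$. Interpret $Y_\omega$ as the added part and all other $Y_{\omega'}$ as empty. This gives a model of $\ont[z]$ with the same profile, proving the claim.

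Now let $A$ be a white-box algorithm of cost at most $q$. Consider the following machine. On input $z$, it constructs $\ont[z]$. For each $\omega\in\Omega$, it simulates $A$ on the input $\ont[z]$, but answers the tests as they would be answered on $\omega$. It outputs the first $\omega$ for which the result is incorrect for $\omega$. Such an $\omega$ exists, because $A$ with its input held fixed is a deterministic black-box algorithm.

Since $\Omega$, its profiles and $q$ are fixed, this machine runs in polynomial time. It therefore has a padded code $z$ on which it halts within $2^{|z|}$ steps, say with output $\omega$. By the claim, $\ont[z]$ has the same profiles as $\omega$. So it is an admissible input, the actual run of $A$ on it is the run simulated for $\omega$, and the output of that run is incorrect.
\end{proof}

\begin{remark}
The ontology $\ont[z]$ depends on the algorithm and may be much larger than $G$ and $\lang$. Some restriction on white-box calls is also necessary. For fixed $G$ and $\lang$ in $\ALC$, deciding $j\in F(\ont)$ is in \textsc{ExpTime}. If $\ont$ may be rewritten freely, then $N$ calls to an $\ALC$ reasoner suffice.
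\end{remark}

\section{Related work}

The closest earlier result is the quadratic upper bound for \textbf{GBoxes} in \cite[Section~4]{gbox}. We know of no earlier lower bound on the number of checks. \textbf{Generic concepts} \cite{hk} and \textbf{nominal schemas} \cite{kr} also place variables in axioms. The work on them concerns the decidability and computational complexity of the extended logics.

In \textbf{dl-programs} \cite{dlp}, rules query an ontology to which assertions have been added. Theorem~\ref{thm:upper}(2,3) uses the guess-and-check idea familiar from their complexity analysis, and copies of an ontology appear in their inline evaluation \cite{xiao}. Proposition~\ref{prop:tbox} adapts the standard use of a universal modality to express rules; see \cite{gp} for that modality. The upper bound in Theorem~\ref{thm:neg} applies the census technique \cite{census}. Our main contribution is the matching lower bounds.

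\textbf{Import-by-query} \cite{ibq} studies reasoning with an ontology that is hidden behind an oracle, and includes lower bounds on the number and size of queries. There the task is classical reasoning, and the queries are restricted in signature and form. Our black-box tests have no such restriction. The \textbf{Hoare-query model} \cite{hoare} plays a similar role in verification, where it gives exponential lower bounds for finding invariants of polynomial length.

\textbf{Hidden orderings} are a common source of query lower bounds. In the game of Afshani et al.\ \cite{perm}, a query returns the length of a correct prefix, and the deterministic complexity is $\Theta(N\log N)$. Lemma~\ref{lem:chain} has to deal with tests that search over all tuples of models. The potential in Theorem~\ref{thm:plain} is in the style of Erd\H{o}s and Selfridge \cite{es}. Finding a case on which a simulated algorithm must be wrong, as in Theorem~\ref{thm:white}, is an idea from the theory of bounded queries and approximable sets \cite{bks}.

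\section{Future work}

We have determined, up to constant factors, how much a black-box algorithm must use a reasoner to expand a GBox. Three questions remain open.

\paragraph{Constants}
We know the leading constant only for deterministic algorithms with plain checks. How much do randomization and arbitrary tests save?

\paragraph{Small white-box instances}
Does Theorem~\ref{thm:white} hold with ontologies whose size is a fixed polynomial in $N$, for algorithms that are uniform in $G$ and $\lang$?

\paragraph{Spread in practice}
Theorem~\ref{thm:upper}(2) needs a bound on the spread in advance. Syntactic conditions that give such a bound in the presence of individuals would extend the linear cost of Proposition~\ref{prop:tbox} beyond TBoxes.

\end{document}
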